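\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{The range of the variable selection criterion\\ in discriminant analysis for mixed variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mbina Mbina, Nkiet and Eyi-Obiang select among $p$ continuous variables, in the presence of $d$ binary ones, with a criterion $\xi_K$ that vanishes exactly when $K$ contains all the relevant variables. We determine what else can be proved about this population criterion when the covariance matrices are only assumed invertible. If $j$ is the only relevant variable missing from $K$, then $\xi_K$ is at least the value obtained by omitting $j$ alone. There is no other inequality: every nonnegative set function that has the right zeros and satisfies these inequalities strictly is the criterion of two normal groups with cell-dependent covariance. For this, $d=p-2\log_2p+O(1)$ binary variables suffice. As many are needed merely to obtain all the resulting orderings of subsets, whatever the number of groups. For a fixed number of groups and $p\to\infty$, the last polynomial identity between the values of the criterion disappears at $(2+o(1))2^p/p^2$ cells.
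\end{abstract}

\noindent\textbf{Keywords:} Variable selection; Discriminant analysis; Mixed variables; Subset orderings; Lower bounds

\noindent\textbf{MSC:} 62H30; 62R01

\section{Introduction}

Discrimination from continuous and binary variables is usually carried out within the cells that the binary variables define. This practice comes from the location model of Olkin and Tate (1961) and Krzanowski (1975), for which selection procedures were given by Daudin (1986) and Mahat et al. (2007), among others. Nkiet (2012) introduced a distribution-free criterion for continuous variables and several groups, and Mbina Mbina et al. (2017) carried it over to mixed variables. Their method rests on one structural fact (their Proposition 1): the criterion $\xi_K$ vanishes if and only if $K$ contains the relevant variables. It is then enough to rank the variables and cut the list at the right place. That fact says nothing about the positive values of $\xi_K$, which matter whenever fewer variables must be kept than are relevant. The closest earlier work on such a question concerns the Bayes error. Cover and Van Campenhout (1977) showed that monotonicity under inclusion is the only constraint on the way it orders subsets of measurements; see also Van Campenhout (1980). We know of no corresponding result for $\xi_K$, which need not be monotone, or for the number of cells that such examples require.

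This paper describes the set of all possible criteria, up to its boundary, and finds up to a constant factor how many cells are needed to attain them. The main step is to construct a single cell that takes arbitrary values on about $p^2/16$ subsets and is negligible on all the others. It uses, in dual form, a construction of representable matroids due to Nelson and van der Pol (2018, Lemma 2.1). The lower bound uses the theorem of Warren (1968) on sign patterns. The threshold for polynomial identities adapts the stationarity lemma of Blomenhofer and Casarotti (2023, Lemma 3.2), which they trace to \AA dlandsvik and Nenashev. Section 2 recalls the criterion and gives an inequality that it always satisfies. Section 3 contains the main results. Section 4 draws their consequences for selection by a permutation and a dimension. The proofs are collected in Section 5.

\section{Statement of the problem}

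Let $I=\{1,\dots,p\}$. A \emph{model} is the law of a triple $(X,U,Z)$, where $X\in\R^p$ has finite second moments, $U\in\{1,\dots,M\}$ is the cell and $Z\in\{1,\dots,q\}$ is the group. With $d$ binary variables $M=2^d$, but we allow any $M$. Put $p_m=P(U=m)$ and $p_{\ell|m}=P(Z=\ell\mid U=m)$, both assumed positive. Let $\mu_m$ and $V_m$ be the mean and covariance matrix of $X$ given $U=m$, and let $\mu_{\ell,m}$ be its mean given $Z=\ell$ and $U=m$. Each $V_m$ is assumed invertible. The model is called \emph{normal} if $X$ has law $N(\mu_{\ell,m},\Sigma_m)$ given $Z=\ell$ and $U=m$, with $\Sigma_m$ invertible.

For a positive definite matrix $V$ and $K\subset I$, let $Q_K(V)$ be the $p\times p$ matrix equal to $V_{KK}^{-1}$ on $K\times K$ and to zero elsewhere. The criterion of Mbina Mbina et al. (2017) is
\[
\xi_K=\sum_{m=1}^Mp_m^2\sum_{\ell=1}^qp_{\ell|m}^2\,\bigl\|(\Id-V_mQ_K(V_m))(\mu_{\ell,m}-\mu_m)\bigr\|^2 .
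\]
We write $V^K=V-VQ_K(V)V$ for the partial covariance matrix given the variables in $K$. Its rows and columns indexed by $K$ vanish, and its remaining block is positive definite. Then
\begin{equation}\label{rep}
\xi_K=\sum_{m=1}^M\sum_{\ell=1}^q\|V_m^Kb_{\ell,m}\|^2,\qquad b_{\ell,m}=p_mp_{\ell|m}V_m^{-1}(\mu_{\ell,m}-\mu_m).
\end{equation}
The vectors $b_{\ell,m}$ span the discriminant directions of cell $m$, so the set $I_1$ of relevant variables is the union of their supports. The known characterization, $\xi_K=0\Leftrightarrow I_1\subset K$, can be read off (\ref{rep}). It has the following complement, in which $K_j=I\setminus\{j\}$.

\begin{Prop}\label{ineq}
In every model, $I_1\setminus K=\{j\}$ implies $\xi_K\ge\xi_{K_j}$.
\end{Prop}

For a nonempty $J\subset I$, put
\[
\mathcal K_J=\{K\subset I: J\not\subset K\},\qquad N_J=|\mathcal K_J|=2^p-2^{p-|J|}\ge 2^{p-1}.
\]
We call a real function $F$ on the subsets of $I$ \emph{$J$-admissible} if

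\medskip
\textit{(C1)} $F(K)>0$ for $K\in\mathcal K_J$, and $F(K)=0$ otherwise;

\medskip
\textit{(C2)} $F(K)>F(K_j)$ whenever $J\setminus K=\{j\}$ and $K\neq K_j$.

\medskip
\noindent A strict total ordering of $\mathcal K_J$ is called $J$-admissible if it is induced by such a function. For $J=I$, condition (C2) is empty, and every ordering of the proper subsets is admissible.

The criterion of a model with $I_1=J$ lies in the closure of the set of $J$-admissible functions. The problem is to decide whether it obeys any further constraint, and how the answer depends on $M$.

\section{Prescribing the criterion}

All asymptotic statements below are for $p\to\infty$ and are uniform in $J$.

\subsection{Arbitrary values}

\begin{Theorem}\label{main}
For every $p$ and every nonempty $J\subset I$ there is an integer $M_0\le N_J$, with
\[
M_0\le(16+o(1))\,N_J/p^2,
\]
such that the following holds for every $M\ge M_0$ and every $J$-admissible $F$.
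\begin{enumerate}
\item[(i)] For every $q\ge2$, some normal model with $M$ cells and $q$ groups has $I_1=J$ and $\xi_K=F(K)$ for all $K\subset I$.
\item[(ii)] If $J=I$, there is also such a model with $q=2p+2$ groups and $\Sigma_m=\Id$ in every cell.
\end{enumerate}
In both cases $U$ is uniform and independent of $Z$.
\end{Theorem}

Suppose that $\Phi$ is continuous and that $\Phi(\xi)\ge0$ in all models with $I_1=J$. By the theorem, $\Phi(F)\ge0$ for all $J$-admissible $F$. In this sense, Proposition \ref{ineq} is the only inequality that can be added to the characterization of Mbina Mbina et al. (2017). When all variables are relevant nothing can be added, even in the classical location model with identity covariance, if $2p+2$ groups are allowed.

The condition numbers of the matrices $V_m$ depend on $F$, and they cannot be bounded uniformly. Indeed, $b^TV^Kb$ decreases as $K$ grows, and the nonzero eigenvalues of $V^K$ lie between the extreme eigenvalues of $V$. Condition numbers at most $\kappa$ therefore force $\xi_{K'}\le\kappa\,\xi_K$ for $K\subset K'$.

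\subsection{A lower bound on the number of cells}

The order of $M_0$ cannot be reduced by adding groups, by giving up normality, or by prescribing only the ordering of the values.

\begin{Theorem}\label{lower}
Let $p\ge21$. All the models with $M$ cells, with any number of groups, together induce at most $2^{2Mp^2(p+1)}$ strict total orderings of $\mathcal K_J$. In particular, if $\varepsilon>0$ is fixed and $M\le(1/2-\varepsilon)N_J/p^2$, the proportion of $J$-admissible orderings that they induce tends to $0$.
\end{Theorem}

By Theorems \ref{main} and \ref{lower}, the least number of binary variables that produces all admissible functions is
\[
d=p-2\log_2p+O(1),
\]
and the same holds for all admissible orderings. We do not know the best constant between $1/2$ and $16$ for either problem.

\subsection{Polynomial identities}

With few cells, the values of the criterion are tied by identities. Here the constant can be found exactly: for fixed $q$, the threshold is asymptotic to $2^{p+1}/p^2$ cells.

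\begin{Theorem}\label{ident}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] If $M\bigl(p(p+1)/2+qp\bigr)<2^p-1$, there is a nonzero polynomial that vanishes at $(\xi_K)_{K\ne I}$ for all models with $M$ cells and $q$ groups.
\item[(ii)] There is $M_1=(2+o(1))2^p/p^2$ such that, for $M\ge M_1$, the vectors $(\xi_K)_{K\ne I}$ of the normal models with $M$ cells and $q$ groups cover a nonempty open subset of $\R^{2^p-1}$. No such polynomial then exists.
\end{enumerate}
\end{Theorem}

\section{Selection of variables}

Let $\sigma$ be the permutation that sorts the $\xi_{K_j}$ in decreasing order, with ties broken by increasing index. Mbina Mbina et al. (2017) use the fact that the smallest set with $\xi_K=0$ is an initial segment of $\sigma$. One may ask whether small sets with $\xi_K\le\varepsilon$ can be found in the same way.

For $\varepsilon\ge0$, let $s(\varepsilon)$ be the least size of a nonempty $K$ with $\xi_K\le\varepsilon$. For a permutation $\pi$, let $s_\pi(\varepsilon)$ be the least $i\ge1$ with $\xi_{\{\pi(1),\dots,\pi(i)\}}\le\varepsilon$. The loss due to $\pi$ is
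\[
R(\pi)=\sup_{\varepsilon\ge0}\,s_\pi(\varepsilon)/s(\varepsilon)\le p .
\]

\begin{Prop}\label{nested}
Let $p\ge4$.
\begin{enumerate}
\item[(i)] Some normal model with two groups has $R(\sigma)=p$.
\item[(ii)] Every model has a permutation $\pi$ with $R(\pi)\le\sqrt p$. Some normal model with two groups has $R(\pi)\ge\lfloor\sqrt p\rfloor$ for all $\pi$.
\end{enumerate}
\end{Prop}

For approximate selection, the reduction to a permutation and a dimension thus loses a factor of order $\sqrt p$ in the worst case, however the variables are ranked.

\medskip
\noindent\textbf{Remark.} The procedure for exact selection needs a correction. In Mbina Mbina et al. (2017), the dimension is chosen by minimizing over $i$ the empirical criterion of the first $i$ ranked variables plus a penalty $g_n(\widehat\sigma(i))$, where $g_n$ is strictly increasing for large $n$. If $I_1=\{2,\dots,p\}$, strong consistency of the empirical criterion gives $\widehat\sigma(p)=1$ for all large $n$, almost surely. The sum then has its unique minimum at $i=p$, and the irrelevant variable is kept. Their Theorem 2(ii) therefore fails as printed; the penalty should depend on the rank $i$. None of our results uses that theorem.

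\section{Proofs}

We write $e_a$ for the coordinate vectors and $H_S$ for the columns of a matrix $H$ indexed by $S$. Vectors indexed by a subset are extended by zeros.

\subsection{Proof of Proposition \ref{ineq}}

If $b$ is supported in $I_1$ and $I_1\setminus K=\{j\}$, then $V^Kb=b_jV^Ke_j$. The entry $(V^K)_{jj}$ is the residual variance of variable $j$ after linear regression on the variables in $K$. Since $K\subset K_j$,
\[
\|V^Kb\|\ge|b_j|(V^K)_{jj}\ge|b_j|(V^{K_j})_{jj}=\|V^{K_j}b\| .
\]
Apply this to each term of (\ref{rep}).\qed

\subsection{Some useful results}

A \emph{pair} $(V,b)$ consists of a positive definite $p\times p$ matrix and a vector of $\R^p$.

\begin{Lemma}\label{real}
For any pairs $(V_m,b_m)$, $1\le m\le M$, and any $q\ge2$, there is a normal model with $M$ cells and $q$ groups, with $U$ uniform and independent of $Z$, such that $\xi_K=\sum_m\|V_m^Kb_m\|^2$ for all $K$.
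\end{Lemma}

\begin{proof}
Take $U$ and $Z$ independent and uniform, and put $\nu_m=qMV_mb_m/\sqrt2$. In cell $m$, give the first two groups the means $\pm\nu_m$ and the other groups the mean $0$. Let $\Sigma_m=LV_m-(2/q)\nu_m\nu_m^T$, which is positive definite for large $L$. The cell has mean $0$ and covariance $LV_m$. As $VQ_K(V)$ is unchanged when $V$ is multiplied by $L$, the cell contributes
\[
2(qM)^{-2}\|(\Id-V_mQ_K(V_m))\nu_m\|^2=\|V_m^Kb_m\|^2. \qedhere
\]
\end{proof}

One coordinate of $V^Kb$ can be isolated by rescaling. Let $\Delta$ be diagonal, with $\Delta_{ii}=1$ and all other diagonal entries equal to $\lambda>0$. Since $(\Delta V\Delta)^K=\Delta V^K\Delta$,
\begin{equation}\label{scale}
\|(\Delta V\Delta)^K\Delta^{-1}b\|^2=(V^Kb)_i^2+\lambda^2\sum_{a\ne i}(V^Kb)_a^2 .
\end{equation}
The vectors $b$ and $\Delta^{-1}b$ have the same support.

A family of $k$-subsets of a set is called \emph{spread} if any $t\ge2$ of its members cover at least $k+t$ points. A family with one member is spread. For a positive definite matrix $G$ indexed by $\{o\}\cup A$, where $o\notin A$, and for $S\subset A$, put
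\[
\rho_G(S)=e_o-G_{SS}^{-1}G_{So}.
\]
This is the coefficient vector of the residual of variable $o$ after regression on $S$.

\begin{Lemma}\label{spike}
Let $\{S_1,\dots,S_r\}$ be a spread family of subsets of $A$, and let $\eta>0$. There are a positive definite $G$ and vectors $w_1,\dots,w_r$ such that
\[
\bigl|w_a^T\rho_G(S)-\one_{\{S=S_a\}}\bigr|\le\eta\qquad\text{for all }a\le r\text{ and all }S\subset A .
\]
\end{Lemma}

\begin{proof}
Put $n=|A|$ and $k=|S_1|$. If $k=0$, take $G=\one\one^T+\delta\,\Id$ and $w_1=\one$. Then $w_1^T\rho_G(S)=\delta/(|S|+\delta)$, and a small $\delta>0$ works.

Let $k\ge1$. We first find a $k\times n$ matrix $H$ and linearly independent vectors $v_1,\dots,v_r$, with $v_a$ supported in $S_a$, such that
\begin{enumerate}
\item[(a)] the kernel of $H_{S_a}$ is spanned by $v_a$;
\item[(b)] $H_S$ has rank $\min(|S|,k)$ for every $S$ outside the family.
\end{enumerate}
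If $k=n$, take $H=\Id-\one\one^T/n$ and $v_1=\one$.

If $k<n$, then $r\le n-k$ because the family is spread. Let $W$ have rows $v_1,\dots,v_{n-k}$, where $v_a$ has support $S_a$ for $a\le r$ and support $A$ for $a>r$. Choose its nonzero entries algebraically independent. Let $S$ be a $k$-set outside the family. The support of each row meets $A\setminus S$. The supports of any $t\ge2$ of the first $r$ rows cover at least $t$ points of $A\setminus S$, and each later row covers all $n-k$ points. By Hall's theorem, the expansion of $\det W_{A\setminus S}$ has a nonzero term. Algebraic independence then shows that $W_{A\setminus S}$ is invertible.

Two $k$-sets whose union has $k+1$ points cannot both be members. Hence every set of size less than $k$ is contained in a $k$-set outside the family, and every set of size greater than $k$ contains one. In particular such $k$-sets exist, and $W$ has rank $n-k$. Let $H$ be a $k\times n$ matrix whose kernel is the row space of $W$. If $S$ is a $k$-set outside the family, no nonzero vector of this row space is supported in $S$, so $H_S$ is invertible. This gives (b). It also gives (a), since $Hv_a=0$ and any $k-1$ columns of $H$ are independent.

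Now choose $y\in\R^k$ outside the ranges of all the $H_{S_a}$. Choose $z_1,\dots,z_r$ with $z_a^Tv_c=\one_{\{a=c\}}$, and put
\[
z=z_1+\dots+z_r,\qquad H^\varepsilon=H+\varepsilon yz^T\quad(\varepsilon>0).
\]
If $x$ is supported in $S_a$ and $H^\varepsilon x=0$, the choice of $y$ gives $z^Tx=0$ and $Hx=0$, so $x=0$ by (a). Thus $H^\varepsilon_{S_a}$ is invertible. Let $\alpha_\varepsilon(S)=(H_S^\varepsilon)^+y$, where $+$ denotes the Moore--Penrose inverse. From $H^\varepsilon v_a=\varepsilon y$ we get $\alpha_\varepsilon(S_a)=v_a/\varepsilon$. For every other $S$, the vector $\alpha_\varepsilon(S)$ stays bounded as $\varepsilon\to0$, because $H_S$ has full rank. Therefore
\[
\varepsilon z_a^T\alpha_\varepsilon(S)\longrightarrow\one_{\{S=S_a\}}\qquad(\varepsilon\to0).
\]
Let $G=(y,H^\varepsilon)^T(y,H^\varepsilon)+\delta\,\Id$, where the column $y$ has index $o$, and let $w_a=-\varepsilon z_a$. As $\delta\downarrow0$,
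\[
G_{SS}^{-1}G_{So}=\bigl((H_S^\varepsilon)^TH_S^\varepsilon+\delta\,\Id\bigr)^{-1}(H_S^\varepsilon)^Ty\longrightarrow\alpha_\varepsilon(S).
\]
It remains to choose first $\varepsilon$ and then $\delta$ small enough.
\end{proof}

\begin{Lemma}\label{part}
Fix $0<\varepsilon<1/4$. There is $c>0$ such that, for all large $n$, every collection $\mathcal A$ of subsets of an $n$-set can be partitioned into at most $|\mathcal A|/r+2^{(1-c)n}$ spread families, where $r=\lfloor(1/2-2\varepsilon)n\rfloor$.
\end{Lemma}

\begin{proof}
Fix an integer $t\ge2$ with $(2/3)^{t-1}\le\varepsilon$, and let $k\le(1/2+\varepsilon)n$. We build a family from the unused $k$-sets of $\mathcal A$, one member at a time. Consider the sets $B$ with $|B|\ge\varepsilon n$ that are complements of unions of between $1$ and $t$ members already chosen. We require the next member to contain at least a third of each such $B$.

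There are at most $n^t$ such sets $B$. By Hoeffding's inequality, each excludes at most $2^ne^{-\varepsilon n/18}$ candidates. The family can therefore be brought to size $r$ whenever at least $r+n^t2^ne^{-\varepsilon n/18}$ unused $k$-sets remain.

Since $n-k\ge\varepsilon n$, any two members cover at least $k+\varepsilon n/3\ge k+t$ points when $n$ is large. Take any $t$ members in their order of selection. Each one after the first removes at least a third of the uncovered points, unless fewer than $\varepsilon n$ remain. So they cover at least $(1-\varepsilon)n\ge k+r$ points. These two bounds show that the family is spread.

Repeat this for each $k$ as long as possible, and make every remaining set a family by itself. The number of remaining sets, including those of size greater than $(1/2+\varepsilon)n$, is at most
\[
(n+1)\bigl(r+n^t2^ne^{-\varepsilon n/18}\bigr)+2^ne^{-2\varepsilon^2n}\le2^{(1-c)n}
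\]
for a suitable $c>0$ and all large $n$.
\end{proof}

Let $i\ne j$ and partition $I\setminus\{i,j\}$ into $A$ and $A'$. If $\{S_a\}$ and $\{S'_c\}$ are spread families in $A$ and $A'$, we call the collection $\mathcal B$ of all the unions $S_a\cup S'_c$ an \emph{$(i,j)$-block}.

\begin{Lemma}\label{cell}
Let $j\in J$ and $\bar x,\eta>0$.
\begin{enumerate}
\item[(i)] For an $(i,j)$-block $\mathcal B$, there is a pair $(V,b)$ depending continuously on $x\in[0,\bar x]^{\mathcal B}$, with $b$ supported in $\{j\}$, such that $\|V^Kb\|^2$ is within $\eta$ of $x_K$ for $K\in\mathcal B$ and is at most $\eta$ for all other $K$.
\item[(ii)] There is a pair $(V,b)$ depending continuously on $x\in[0,\bar x]$, with $b$ supported in $J$, such that $\|V^Kb\|^2$ is within $\eta$ of $x\one_{\{J\setminus K=\{j\}\}}$ for all $K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
$(i)$. Apply Lemma \ref{spike} on $\{i\}\cup A$ and on $\{j\}\cup A'$, obtaining $G,w_a$ and $G',w'_c$. Put
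\[
C=\sum_{a,c}\sqrt{x_{S_a\cup S'_c}}\;w_a(w'_c)^T,\qquad
V_\tau=\begin{pmatrix}G&\tau C\\ \tau C^T&G'\end{pmatrix},\qquad b=e_j/\tau .
\]
For small $\tau>0$, the matrix $V_\tau$ is positive definite for all $x$. If $K$ contains $i$ or $j$, then $(V_\tau^Kb)_i=0$.

Suppose that $i,j\notin K$. The differential of $V\mapsto V^K$ is
\[
\dot V\longmapsto(\Id-VQ_K(V))\,\dot V\,(\Id-Q_K(V)V).
\]
As $V_0$ is block diagonal, $(V_0^K)_{ij}=0$, and $\Id-Q_K(V_0)V_0$ sends $e_i$ to $\rho_G(K\cap A)$ and $e_j$ to $\rho_{G'}(K\cap A')$. Hence, uniformly in $x$,
\[
\lim_{\tau\to0}(V_\tau^Kb)_i=\sum_{a,c}\sqrt{x_{S_a\cup S'_c}}\;\bigl(w_a^T\rho_G(K\cap A)\bigr)\bigl((w'_c)^T\rho_{G'}(K\cap A')\bigr).
\]
With a small enough tolerance in Lemma \ref{spike}, the right side is as close as we wish to $\sqrt{x_K}$ for $K\in\mathcal B$, and to $0$ otherwise, uniformly in $x$. Fix that tolerance, then a small $\tau$, and finally apply (\ref{scale}) with a small $\lambda$.

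$(ii)$. Write $J=\{j_1,\dots,j_s\}$ with $j_1=j$. Let $P$ be the $p\times p$ adjacency matrix of the path $j_1,\dots,j_s$. Put $V=\Id+P/3$ and $b=V^{-1}e_{j_s}$, which is supported in $J$. If $j\in K$, then $(V^Kb)_j=0$. If $j\notin K$, then $(V^Kb)_j$ equals $1$ for $s=1$ and $-\frac13Q_K(V)_{j_2j_s}$ for $s\ge2$.

The last entry vanishes unless $K$ contains all of $j_2,\dots,j_s$. In that case it is the corner entry of the inverse of a fixed irreducible tridiagonal matrix, and so it is nonzero. Thus $(V^Kb)_j=\gamma\one_{\{J\setminus K=\{j\}\}}$ for a constant $\gamma\ne0$. Multiply $b$ by $\sqrt x/\gamma$ and apply (\ref{scale}) to coordinate $j$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Coordinates.} For $K\in\mathcal K_J$ with $|K|\le p-2$, let $g_K$ be the indicator function of the single set $K$. The other members of $\mathcal K_J$ are the $K_j$ with $j\in J$. For these, put $g_{K_j}(K)=\one_{\{J\setminus K=\{j\}\}}$. A function $F$ that vanishes off $\mathcal K_J$ has a unique expansion $F=\sum_Kt_Kg_K$, with
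\[
t_K=\begin{cases}F(K)-F(K_j)&\text{if }J\setminus K=\{j\}\text{ and }K\ne K_j,\\ F(K)&\text{otherwise.}\end{cases}
\]
It is $J$-admissible exactly when all its coordinates $t_K$ are positive.

\emph{Number of cells.} To each $K\in\mathcal K_J$ with $|K|\le p-2$, attach
\[
j=\min(J\setminus K),\qquad i=\min\bigl(I\setminus(K\cup\{j\})\bigr).
\]
A nonempty class of sets with given $(i,j)$ consists of all the subsets of $I\setminus\{i,j\}$ that contain a fixed set. Split $I\setminus\{i,j\}$ into parts $A$ and $A'$ whose sizes differ by at most one. The class is then of the form $\{S\cup S':S\in\mathcal A,\ S'\in\mathcal A'\}$. Partitions of $\mathcal A$ and $\mathcal A'$ into spread families give a partition of the class into $(i,j)$-blocks. By Lemma \ref{part}, for fixed $\varepsilon$ their number can be made at most
\[
\frac{16+o(1)}{(1-4\varepsilon)^2}\,\frac{|\mathcal A|\,|\mathcal A'|}{p^2}+O\bigl(2^{(1-c/2)p}\bigr).
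\]
Let $M_0$ be $|J|$ plus the least possible total number of blocks. Clearly $M_0\le N_J$. There are fewer than $p^2$ classes, $N_J\ge2^{p-1}$, and $\varepsilon$ is arbitrary. Hence $M_0\le(16+o(1))N_J/p^2$.

\emph{Proof of $(i)$.} Let $t$ be the coordinate vector of $F$. Put $t_*=\min_Kt_K$ and $\mathcal Q=\prod_K[t_K/2,3t_K/2]$. For $x\in\mathcal Q$, take one pair from Lemma \ref{cell}(i) for each block, and one pair from Lemma \ref{cell}(ii), with parameter $x_{K_j}$, for each $j\in J$. Add $M-M_0$ pairs $(\Id,0)$.

All the $b_m$ are supported in $J$, so $K\mapsto\sum_m\|V_m^Kb_m\|^2$ vanishes off $\mathcal K_J$. Its coordinate vector $\Psi(x)$ is continuous in $x$. For $\eta$ small enough,
\[
\|\Psi(x)-x\|_\infty\le2M_0\eta\le t_*/4\qquad(x\in\mathcal Q).
\]
The map $x\mapsto t+x-\Psi(x)$ thus sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(x)=t$. Lemma \ref{real} gives a model with $\xi=F$, and the zeros of $F$ force $I_1=J$.

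\emph{Proof of $(ii)$.} Keep the pairs $(V_m,b_m)$ as functions of $x\in\mathcal Q$. For $0<\zeta<1/2$, put
\[
\nu_m=\frac{\sqrt2\,M}{1-\zeta}V_mb_m,\qquad R_m=\bigl(LV_m-\Id-(1-\zeta)\nu_m\nu_m^T\bigr)^{1/2}.
\]
By compactness, one value of $L$ makes the matrix under the root positive definite for all $x$, $m$ and $\zeta$. Take $U$ uniform. In cell $m$, use two groups of probability $(1-\zeta)/2$ with means $\pm\nu_m$, and $2p$ groups of probability $\zeta/(2p)$ with means $\pm\sqrt{p/\zeta}\,R_me_a$, $a\in I$. All the groups are normal with covariance $\Id$.

The cell has mean $0$ and covariance $LV_m$. The first two groups contribute exactly $\|V_m^Kb_m\|^2$ to $\xi_K$. The others contribute $O(\zeta)$, uniformly in $x$, because their probabilities enter the criterion squared. For small $\zeta$, the coordinate vector of the criterion is therefore within $t_*/2$ of $x$. It is continuous in $x$, so the same fixed point argument applies.\qed

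\subsection{Proof of Theorem \ref{lower}}

We use the following result of Warren (1968, Theorem 3). If $h\ge w$, then $h$ real polynomials of degree at most $D$ in $w$ variables take at most $(4eDh/w)^w$ sign patterns in $\{-1,1\}^h$.

Put $C_m=\sum_\ell b_{\ell,m}b_{\ell,m}^T$. By (\ref{rep}),
\[
\xi_K=\sum_m\operatorname{tr}(V_m^KC_mV_m^K).
\]
Whatever $q$ is, this depends only on the $w=Mp(p+1)$ free entries of the symmetric matrices $V_m$ and $C_m$. The entries of $\det(V_{KK})V^K$ are polynomials of degree at most $|K|+1$. So, for $K,K'\in\mathcal K_J$,
\[
(\xi_K-\xi_{K'})\prod_m\det\bigl((V_m)_{KK}\bigr)^2\det\bigl((V_m)_{K'K'}\bigr)^2
\]
is a polynomial of degree at most $2M(|K|+|K'|)+3\le4Mp$. It has the sign of $\xi_K-\xi_{K'}$.

A strict ordering is determined by the signs of at most $h=2^{2p-1}$ such polynomials, and we may repeat some of them to have exactly $h$. If $h\ge w$, there are at most
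\[
\Bigl(\frac{8e\,4^p}{p+1}\Bigr)^w\le4^{pw}
\]
orderings, since $p+1\ge8e$. If $h<w$, there are at most $2^h\le4^{pw}$. This proves the first assertion.

Every ordering in which the sets $K_j$, $j\in J$, come lowest is admissible. There are thus at least $(N_J-p)!=2^{(1-o(1))pN_J}$ admissible orderings. For $M\le(1/2-\varepsilon)N_J/p^2$, at most $2^{(1-2\varepsilon)(p+1)N_J}$ are induced. The second assertion follows.\qed

\subsection{Proof of Theorem \ref{ident}}

For a positive definite $n\times n$ matrix $\Sigma$ and $\delta\in\R^n$, put $D_{\Sigma,\delta}(K)=\delta_K^T\Sigma_{KK}^{-1}\delta_K$, with $D_{\Sigma,\delta}(\emptyset)=0$.

\begin{Lemma}\label{mahal}
There are integers $m_n\le2^n$, with $m_n\le2^n/\binom n2+O(n^2)$ as $n\to\infty$, such that the map
\[
(\Sigma_m,\delta_m)_{m\le m_n}\longmapsto\Bigl(\sum_mD_{\Sigma_m,\delta_m}(K)\Bigr)_{K\ne\emptyset}\in\R^{2^n-1}
\]
has a surjective differential at some point.
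\end{Lemma}

\begin{proof}
Let $\theta=(E,\delta)$, where $E$ is symmetric with zero diagonal. For $|S|=k\ge1$, put
\[
h_S(\theta)=\sum\delta_{a_1}E_{a_1a_2}\cdots E_{a_{k-1}a_k}\delta_{a_k},
\]
the sum being over all orderings $(a_1,\dots,a_k)$ of $S$. Expand $(\Id-\tau E_{KK})^{-1}$ as a sum over walks, and group the walks by the set $S$ that they visit. This gives
\[
D_{\Id-\tau E,\delta}(K)=\sum_{\emptyset\ne S\subset K}\tau^{|S|-1}\bigl(h_S(\theta)+\tau r_S(\tau,\theta)\bigr),
\]
where $r_S$ is analytic near $\tau=0$ and does not depend on $K$. For $\tau\ne0$, the map $(y_S)\mapsto(\sum_{S\subset K}\tau^{|S|-1}y_S)_K$ is triangular and invertible. It is therefore enough to prove the lemma with $h=(h_S)_{S\ne\emptyset}$ in place of $D$, and then take $\tau$ small.

Let $T(\theta)$ be the range of the differential of $h$ at $\theta$, and put $T(\theta_1,\dots,\theta_m)=\sum_iT(\theta_i)$. The largest dimension $u_m$ of this sum is attained almost everywhere. Hence, almost everywhere,
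\begin{equation}\label{incr}
a_m:=u_{m+1}-u_m=\dim T(\theta)-\dim\bigl(T(\theta)\cap T(\theta_1,\dots,\theta_m)\bigr).
\end{equation}
In particular, $(a_m)$ is nonincreasing.

The map $h$ commutes with permutations of the indices. The scaling $E_{ac}\mapsto t_at_cE_{ac}$, $\delta_a\mapsto t_a\delta_a$, with $t_a>0$, multiplies $h_S$ by $\prod_{a\in S}t_a^2$. These characters are distinct for distinct $S$. So a subspace of $\R^{2^n-1}$ invariant under both actions is a sum of \emph{levels}, where level $k$ is spanned by the coordinates with $|S|=k$. The span of all the $T(\theta)$ is invariant, and no $h_S$ is constant, so this span is the whole space. It follows that $a_m\ge1$ as long as $u_m<2^n-1$. This gives $m_n\le2^n$.

Let $n\ge4$, $\beta=\binom n2$ and $m_*=\lceil2^n/\beta\rceil$. Since $m_*a_{m_*}\le u_{m_*}<2^n$, we have $a_{m_*}<\beta$. Hence some $m\le m_*+\beta$ satisfies $a_m=a_{m+1}<\beta$.

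We now follow the stationarity argument of Blomenhofer and Casarotti (2023). By (\ref{incr}), for almost all arguments the space $T(\theta)\cap T(\theta_1,\dots,\theta_m)$ is unchanged when one more $\theta_i$ is adjoined. By symmetry, it is unchanged when one $\theta_i$ is replaced by a new argument. Replacing them one after another gives
\[
T(\theta)\cap T(\theta_1,\dots,\theta_m)\subset T(\theta'_1,\dots,\theta'_m)\quad\text{almost everywhere.}
\]
Let $\mathcal W$ be the set of vectors that belong to $T(\theta'_1,\dots,\theta'_m)$ for almost every $(\theta'_1,\dots,\theta'_m)$. It is an invariant subspace of dimension at most $u_m$. By Fubini's theorem, it contains the intersection above for almost every $(\theta,\theta_1,\dots,\theta_m)$.

Suppose that $\mathcal W$ omits a level $k$ with $2\le k\le n-2$. The projection on that level then vanishes on $\mathcal W$. By (\ref{incr}), $a_m$ is at least the maximal rank of the differential of $(h_S)_{|S|=k}$. When all the coordinates of $\theta$ equal $1$,
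\[
\partial h_S/\partial E_{ac}=2(k-1)!\,\one_{\{a,c\in S\}}.
\]
The inclusion matrix of $2$-sets in $k$-sets has rank $\binom n2$ for $2\le k\le n-2$ (Gottlieb 1966). This gives $a_m\ge\beta$, a contradiction.

So $\mathcal W$ can omit only the levels $1$, $n-1$ and $n$, and $u_m\ge2^n-1-(2n+1)$. Therefore $m_n\le m_*+\beta+2n+1$.
\end{proof}

We can now prove the theorem.

$(i)$. By (\ref{rep}), the $2^p-1$ values $\xi_K$ are rational functions of $M(p(p+1)/2+qp)$ variables. Under the stated condition they outnumber the variables, so they are algebraically dependent.

$(ii)$. For $j\in I$, put $A_j=\{j+1,\dots,p\}$. Given $(\Sigma,\delta)$ indexed by $A_j$, define a pair, in blocks indexed by $\{1,\dots,j-1\}$, $\{j\}$ and $A_j$, by
\[
V=\begin{pmatrix}\Id&0&0\\0&1+\delta^T\Sigma^{-1}\delta&\delta^T\\0&\delta&\Sigma\end{pmatrix},\qquad
Vb=\begin{pmatrix}0\\1\\ \varepsilon\delta\end{pmatrix}.
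\]
Then
\[
(V^Kb)_j^2=\one_{\{j\notin K\}}\bigl(1-\varepsilon D_{\Sigma,\delta}(K\cap A_j)\bigr)^2 .
\]
For each $j$, take $m_{p-j}$ such pairs, at the point given by Lemma \ref{mahal} (with $m_0=0$). Add the pair $(\Id,x_je_j)$ at $x_j=1$, for which $(V^Kb)_j^2=x_j^2\one_{\{j\notin K\}}$.

Consider the sum of all these functions of $K$. Divide its derivatives with respect to the parameters $(\Sigma,\delta)$ by $-2\varepsilon$, and let $\varepsilon\to0$. By Lemma \ref{mahal}, the limits and the derivatives in the $x_j$ span all the functions $\one_{\{j\notin K\}}f(K\cap A_j)$. Taking $j=\min S$, we see that these include $\one_{\{S\cap K=\emptyset\}}$ for every nonempty $S\subset I$. The latter form a basis of the functions on the proper subsets of $I$.

The differential of the sum is therefore surjective for a small $\varepsilon>0$. Apply (\ref{scale}) to each pair, with its own coordinate $j$ and a small $\lambda$. The differential of $(\sum_m\|V_m^Kb_m\|^2)_{K\ne I}$ is then surjective too, so the image of this map contains a nonempty open set. The number of pairs is
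\[
M_1=\sum_{n=0}^{p-1}(m_n+1)\le(2+o(1))\,2^p/p^2 .
\]
For $M\ge M_1$, add pairs $(\Id,0)$ and apply Lemma \ref{real}. The matching lower bound on $M_1$ follows from $(i)$ with $q=2$.\qed

\subsection{Proof of Proposition \ref{nested}}

The examples come from Theorem \ref{main} with $J=I$ and $q=2$.

$(i)$. Let $F(\{p\})=1/2$ and $F=1$ on the other proper subsets. Then $\sigma$ is the identity, $s(1/2)=1$ and $s_\sigma(1/2)=p$.

$(ii)$. Let $K^*$ minimize $\xi_K$ over the sets with $1\le|K|\le\sqrt p$, and let $\pi$ list $K^*$ first. If $s(\varepsilon)\le\sqrt p$, then $s_\pi(\varepsilon)\le|K^*|\le\sqrt p$. Otherwise $s_\pi(\varepsilon)\le p<\sqrt p\,s(\varepsilon)$. Thus $R(\pi)\le\sqrt p$.

For the lower bound, put $k=\lfloor\sqrt p\rfloor$. Let $F(\{1\})=1/2$, $F(\{2,\dots,k+1\})=1/4$, and $F=1$ on the other proper subsets. If $\pi(1)\ne1$, then $s_\pi(1/2)\ge k$ while $s(1/2)=1$. If $\pi(1)=1$, then $s_\pi(1/4)=p$ while $s(1/4)=k$. In both cases $R(\pi)\ge k$.\qed

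\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.
\item Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. \emph{IEEE Trans. Syst. Man Cybern.} 7, 657--661.
\item Daudin, J. J. (1986). Selection of variables in mixed-variable discriminant analysis. \emph{Biometrics} 42, 473--481.
\item Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.} 17, 1233--1237.
\item Krzanowski, W. J. (1975). Discrimination and classification using both binary and continuous variables. \emph{J. Amer. Statist. Assoc.} 70, 782--790.
\item Mahat, N. I., Krzanowski, W. J. and Hernandez, A. (2007). Variable selection in discriminant analysis based on the location model for mixed variables. \emph{Adv. Data Anal. Classif.} 1, 105--122.
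\item Mbina Mbina, A., Nkiet, G. M. and Eyi-Obiang, F. (2017). Variable selection in discriminant analysis for mixed variables and several groups. arXiv:1703.04517.
\item Nelson, P. and van der Pol, J. (2018). Doubly exponentially many Ingleton matroids. \emph{SIAM J. Discrete Math.} 32; arXiv:1710.01924.
\item Nkiet, G. M. (2012). Direct variable selection for discrimination among several groups. \emph{J. Multivariate Anal.} 105, 151--163.
\item Olkin, I. and Tate, R. F. (1961). Multivariate correlation models with mixed discrete and continuous variables. \emph{Ann. Math. Statist.} 32, 448--465.
\item Van Campenhout, J. M. (1980). The arbitrary relation between probability of error and measurement subset. \emph{J. Amer. Statist. Assoc.} 75, 104--109.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\end{list}

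\end{document}
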